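\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Distributed Selection of $O(\log n)$-Bit Items in $(1+o(1))\lg n$ Worst-Case Time with $O(n)$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distributed Selection in $(1+o(1))\lg n$ Worst-Case Time}
\institute{}
\maketitle

\begin{abstract}
We study selection on a synchronous complete network of $n$ processors. Each holds one item of $b=O(\log n)$ bits, computes locally for free, and can send one and receive one message of $\max(b,\lg n)$ bits per step. Berman and Fukuyama found the $k$th smallest item in $O(\log n)$ steps, with a very large constant, and gave the lower bound $\lg n$. We determine the leading constant. A deterministic algorithm selects in $(1+o(1))\lg n$ steps with $O(n)$ messages, for every $k$ and every input. Selection is thus asymptotically as fast as computing the OR of $n$ bits. The main device is a sequence of aggregation trees, built during the computation, in which misplaced items that are discovered late get short paths to the root. We also prove that the lower bound $\lg n$ for selection holds when silence carries information. This is not so for all functions that are critical everywhere.

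\keywords{distributed selection, communication network, strangers, worst-case time, leading constant}
\end{abstract}

\section{Introduction}

In the distributed $k$-selection problem, $n$ processors hold one $b$-bit item each, and a designated processor must learn the $k$th smallest. The processors form a complete network ${\cal G}$. In one step, each can send one message and receive one message of $\max(b,\lg n)$ bits. The costs are the number of steps and the total number of messages.

Berman and Fukuyama \cite{BF} solved the problem in $O(\log n)$ steps with $O(n\log\log n)$ messages. They split the input into two halves with few \emph{strangers}, that is, items on the wrong side, and find the strangers with AKS sorting networks \cite{AKS}. They also gave the time lower bound $\lg n$ for selection, summation and counting. For counting, a binary tree attains this bound. We ask whether selection attains it too.

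The order of magnitude is well understood in related models. Han \cite{Han} selects in $O(\log n)$ time and linear work on the EREW PRAM. Haeupler, Mohapatra and Su \cite{HMS} select among $O(\log n)$-bit items in $O(\log n)$ rounds of randomized gossip. Kuhn, Locher and Wattenhofer \cite{KLW} treat networks of general diameter. These results leave the leading constant undetermined. Simulating a sorting network cannot give the constant 1, since its depth is at least $(2.4-o(1))\lg n$ \cite{Yao}. The work closest in aim is that of Dietzfelbinger, Kuty{\l}owski and Reischuk \cite{DKR96}. They attain the optimal leading constant for symmetric functions and several other problems on the CREW PRAM, where any number of processors can read one cell in one step. On ${\cal G}$, spreading a pivot and counting the items below it take $\lg n$ steps each.

Our main result is the following.

\begin{theorem}\label{Main}
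Let $c\ge1$ be a constant and $b\le c\lg n$. On the synchronous network ${\cal G}$ with free local computation, a deterministic algorithm finds the $k$th smallest of $n$ items of $b$ bits in $(1+o(1))\lg n$ steps with $O(n)$ messages, for every $k$ and every input.
\end{theorem}

The difficulty lies in the worst case. To free processors for the counting, we must leave most items idle. But any small group of idle items may contain the answer, and this may become apparent only when little time remains. We discover such items in rounds, so that roughly $n/2^t$ are still hidden at time $t$. A tree of depth $\lg n-t$ has enough leaves for them. Section~\ref{Bundling} builds such trees before it is known which items will need them. Section~\ref{Merging} then merges histograms along the trees at almost one level per step, however the items are distributed.

The algorithm uses the absence of a message as information. The lower bound argument of \cite{BF} does not cover this possibility, as a five-processor example in Section~\ref{Lower} shows. The degree method of \cite{DKR94} supplies the bound that we need.

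\begin{theorem}\label{LB}
For all $b\ge1$ and $1\le k\le n$, every deterministic $k$-selection algorithm on the synchronous network ${\cal G}$ takes at least $\lg n$ steps on some input.
\end{theorem}

\begin{corollary}
For $b=O(\log n)$, the optimal deterministic worst-case time of $k$-selection on the synchronous network ${\cal G}$ is $(1+o(1))\lg n$, uniformly in $k$.
\end{corollary}

Section~\ref{Terms} fixes the terminology. Sections~\ref{Splitting}--\ref{Merging} develop four components, which Section~\ref{Selection} combines to prove Theorem~\ref{Main}. Section~\ref{Lower} proves Theorem~\ref{LB}, and Section~\ref{End} lists open problems.

\section{Terminology and Basic Facts}\label{Terms}

The processors are numbered, share a clock, and know $n$, $b$ and $k$. Local computation is free. An algorithm must ensure, on every input, that no two messages are addressed to the same processor in the same step. Our messages have at most $\lg n$ bits. We write $[m]=\{0,\dots,m-1\}$.

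Appending its processor's number to each item gives $n$ distinct positive \emph{keys} of at most $(c+2)\lg n$ bits. Let $\mu$ be the $k$th smallest key. We use three standard facts.
\begin{enumerate}[i)]
\item By exchanging along the dimensions of a hypercube, $2^a$ processors can each learn the sum and their own prefix sum of $2^a$ nonnegative integers in $a$ steps, if the sum fits in a message. They can each learn all $2^a$ values in $a$ steps if these fit in a message together.
\item By simulating the network of \cite{AKS}, $m$ processors sort $m$ records of $O(\log n)$ bits in $O(\log m)$ steps.
\item There is a constant $d_0\ge2$ such that, on any number of vertices, some $d_0$-regular multigraph has all nontrivial normalized eigenvalues at most $1/2$ in absolute value. See \cite{HLW}.
\end{enumerate}

Fix a sufficiently small $\ve>0$ such that $q=1/\ve$ is an integer, and let $n$ be large in terms of $\ve$ and $c$. Constants in $O(\cdot)$ depend only on $c$. Those in $O_\ve(\cdot)$, and the rates in $o(\cdot)$, may also depend on $\ve$. We will achieve $\lg n+O(\ve\log n)$ steps with $O(n)$ messages. The parameters are as follows.
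\begin{itemize}
\item $D$ is the largest power of 2 not exceeding $\sqrt{\lg n}$.
\item $K$ is the least power of $D$ with $K\ge n^{\ve^2}$, and $E$ is the least integer with $K^E\ge n$.
\item $X=K^q$, $M=K^5X$ and $N=K^{E-2}/M$.
\item $H=\lceil(c+2)/\ve^4\rceil$, $U$ is the least power of $D$ with $U\ge n^{\ve^4/H}$, and $W=U^H$.
\end{itemize}
Thus $K=n^{\ve^2+o(1)}$, $X=n^{\ve+o(1)}$, $W=n^{\ve^4+o(1)}$, $E\le\ve^{-2}$ and $K^E<Kn$. A key can be written with $H$ digits in base $W$.

\section{Reducing Strangers with $O(n)$ Messages}\label{Splitting}

A \emph{split} of $m$ keys at rank $\kappa$ arranges them in two arrays $L$ and $R$ with $|L|=\kappa$. The $\kappa$ smallest keys are \emph{small} and the others are \emph{large}. A \emph{stranger} is a large key in $L$ or a small key in $R$. The two sides have the same number of strangers, which we call the \emph{error}.

The next lemma combines an expander construction in the spirit of \cite{AKS92} with the block maxima of \cite{BF}.

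\begin{lemma}\label{Split}
The $n$ keys can be split at rank $k$ with error at most $n^{1-3\ve+o(1)}$, in $O(\ve\log n)$ steps with $O(n)$ messages.
\end{lemma}
\begin{proof}
\emph{A basic split.} Let $\Delta\ge2$. The $\lceil\lg\Delta\rceil$th power of a graph from fact iii) has a degree $d$ with $\Delta\le d\le\Delta^{O(1)}$. The nontrivial eigenvalues of its normalized adjacency matrix $\Pi$ are at most $1/\Delta$ in absolute value.

Suppose first that $d^2$ divides $m$. Put a column of $d^2$ keys at each of $m/d^2$ vertices. Sort each column, deal it cyclically into $d$ packets, and send one packet along each edge. Sort the new columns. Each gives its lowest $\lfloor d^2\kappa/m\rfloor$ or $\lceil d^2\kappa/m\rceil$ keys to $L$, with the roundings fixed so that $|L|=\kappa$.

Let $\alpha_v$ and $\alpha'_v$ be the fractions of small keys in the old and new columns at $v$. Then $|\alpha'_v-(\Pi\alpha)_v|\le1/d$. The mean of $\alpha$ is $\kappa/m$, so the root mean square of $(\Pi\alpha)_v-\kappa/m$ is at most $1/\Delta$. Hence the error is at most
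\[
\sum_v\left(d^2|\alpha'_v-\kappa/m|+1\right)\le 3m/\Delta .
\]
For general $m$, set aside $m\bmod d^2$ keys. Split the other $m'$ keys at rank $\min(\kappa,m')$, and fill up the two sides. The error is at most $3m/\Delta+2d^2$.

With AKS networks, this takes $O(\log\Delta)$ steps and $O(m\log\Delta)$ messages. If each column is instead sorted at a single processor, it takes $O(d^2)$ steps and $O(m)$ messages.

\emph{Saving messages.} Let ${\cal A}$ split any $m\le n$ keys at any rank with error at most $z$, and let $s\ge2$. We define a new procedure. First make a basic split with $\Delta=s^2$, whose error is at most $f=\lceil3m/s^2+2d^2\rceil$. Cut each side into blocks of $s$ keys, and put the leftover keys into a pool. Apply ${\cal A}$ to the block maxima of $L$ so that the upper part has $f$ of them, or all if there are fewer. Move the corresponding blocks to the pool. Treat $R$ symmetrically, and let $L'$ and $R'$ be what remains. Finally, split the pool by ${\cal A}$ at rank $\kappa-|L'|$ and add its two parts to $L'$ and $R'$.

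The blocks of $L$ that contain strangers are among the $f$ with the largest maxima, so at most $z$ of them remain. Thus $L'$ has $\ell\le sz$ strangers, and likewise $R'$ has $\ell'\le sz$. The pool has $\kappa-|L'|+\ell-\ell'$ small keys. The final error is therefore at most
\[
\ell+z+\max(0,\ell'-\ell)\le2sz .
\]
Each of the three calls of ${\cal A}$ is on $O(m/s)+s^{O(1)}$ keys.

Let ${\cal A}_0$ be the basic split with $\Delta=n^{3\ve}$ and AKS networks. Its error is at most $4n^{1-3\ve}$, and it uses $O(m\log n)$ messages. Derive ${\cal A}_1$ from it with $s=\lceil\lg n\rceil$, using AKS networks in the first split. It uses $O(m\log\log n)+\log^{O(1)}n$ messages. Derive ${\cal A}_2$ from ${\cal A}_1$ with $s=\lceil\lg\lg n\rceil$, sorting the columns of the first split at single processors. It uses $O(n)$ messages. Its time is that of nine calls of ${\cal A}_0$ plus $(\log\log n)^{O(1)}$.
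\qed
\end{proof}

After the split, we store the keys two per processor. The other $\lfloor n/2\rfloor$ processors become \emph{workers}. Each instance of a subroutine below has its own workers and follows a timetable that does not depend on the input. We therefore need to exclude collisions only within an instance. The workers are counted in Section~\ref{Selection}.

\section{Releasing the Remaining Strangers in Rounds}\label{Releasing}

A key is \emph{wanted} if it is in $L$ and at least $\mu$, or in $R$ and at most $\mu$. We describe the treatment of $L$. The side $R$ is treated simultaneously with the order reversed.

Pad $L$ with imaginary keys 0 to $K^E$ keys, and cut it into $NM$ \emph{blocks} of $K^2$ keys. A block is wanted if its maximum is at least $\mu$. Since $N/M\ge n^{1-2\ve-12\ve^2-o(1)}$, Lemma~\ref{Split} shows that at most $N/(400M)$ blocks are wanted. The following standard expansion property is proved in the Appendix.

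\begin{lemma}\label{Partitions}
There are four partitions of the blocks, each into $N$ \emph{buckets} of $M$ blocks, such that every set of $u\le N/(400M)$ blocks meets at least $u/2$ buckets of one of the partitions.
\end{lemma}

All processors use the lexicographically first such partitions. Initially every block is \emph{live}. In round $w=1,\dots,q$, each bucket does the following.
\begin{enumerate}
\item It records its \emph{priority} $y_w$, the largest key in its live blocks, or 0 if there is none.
\item It selects its $X$ live blocks with the largest maxima, or all of them if there are fewer.
\end{enumerate}
A selected block ceases to be live. It joins \emph{batch $w$} of the first of its four buckets that selected it. The priorities of a bucket never increase.

\begin{lemma}\label{Decay}
The number $n_w$ of wanted blocks that are live before round $w$ is at most $N(2/X)^{w-1}$. Every wanted block belongs to exactly one batch.
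\end{lemma}
\begin{proof}
If a wanted block survives round $w$, each of its four buckets had more than $X$ live wanted blocks. A partition has at most $n_w/X$ such buckets. Lemma~\ref{Partitions}, applied to the surviving wanted blocks, gives $n_{w+1}/2\le n_w/X$. Finally $n_{q+1}\le 2^qN/n<1$.
\qed
\end{proof}

To implement the rounds, compute the block maxima and sort them once within each bucket. A round is then a prefix sum of $M$ live flags, followed by $O(1)$ steps in which the four records of each block consult one another. The keys of a selected block are shipped in $O(\log K)$ steps, without delaying the next round. Each key is shipped at most once. Hence there are fixed times
\begin{equation}\label{Times}
t_w=t_0+w(\lg M+O(1)),\qquad t_0=O(\ve\log n),
\end{equation}
such that at time $t_w$ each bucket has $y_w$ at a worker, and the real keys of its batch $w$ in an array of $K^2X$ \emph{slots}. Some slots may be empty.

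\section{Bundling Buckets so that Late Batches Catch Up}\label{Bundling}

Fix one of the four partitions. Write $N=D^r$, and identify its buckets with the \emph{positions} $p=(p_1,\dots,p_r)\in[D]^r$. They are the leaves of a $D$-ary tree whose nodes of height $j$ are the tuples $(p_{j+1},\dots,p_r)$. A late batch has no time to be merged through this whole tree. For each $w$, we divide the tree into thinner trees, called the bundles of \emph{wave $w$}.

Let ${\cal P}_0=\{[D]\}$. Obtain ${\cal P}_w$ from ${\cal P}_{w-1}$ by cutting each interval of length $2^a>1$ into consecutive intervals of lengths $1,1,2,4,\dots,2^{a-1}$. A \emph{$w$-label} of height $j$ is a tuple $\lambda=(I_1,\dots,I_j)$ of intervals of ${\cal P}_w$. Put $|\lambda|=\prod_i|I_i|$. For $v\le w$, let $\lambda^{(v)}$ be the $v$-label whose intervals contain those of $\lambda$.

For each node $\nu$ and each $w$-label $\lambda$ of the same height, we define a \emph{bundle} $B_w(\nu,\lambda)$ of $|\lambda|$ buckets below $\nu$. For $w\ge1$, its \emph{priority} is the largest $y_w$ of its buckets. If $\nu$ is not the root, we also define a number $\sigma_w(\nu,\lambda)\in[D]$. For fixed $w$ and $\lambda$, siblings get distinct numbers. The rules are as follows.
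\begin{itemize}
\item The bundle of a leaf is the leaf itself. The numbering $\sigma_0$ is the natural numbering of siblings.
\item Let $w\ge1$ and $J\in{\cal P}_{w-1}$. The siblings $\nu'$ with $\sigma_{w-1}(\nu',\lambda^{(w-1)})\in J$ are sorted by decreasing priority of $B_w(\nu',\lambda)$, with ties broken by their old numbers. They receive the elements of $J$, in increasing order, as their numbers $\sigma_w(\nu',\lambda)$.
\item For $I\in{\cal P}_w$, the bundle $B_w(\nu,(\lambda,I))$ is the union of $B_w(\nu',\lambda)$ over the children $\nu'$ of $\nu$ with $\sigma_w(\nu',\lambda)\in I$.
\end{itemize}

Part iii) of the next lemma is a form of the familiar rank bound for a matrix with sorted rows and columns.

\begin{lemma}\label{Bundles}
For $w\ge1$ and every node $\nu$, the following hold.
\begin{enumerate}[i)]
\item The bundles $B_w(\nu,\lambda)$ partition the buckets below $\nu$.
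\item $B_w(\nu,\lambda)\subseteq B_{w-1}(\nu,\lambda^{(w-1)})$.
\item If $B_w(\nu,\lambda)$ has priority at least $\mu$, then at least $|\lambda|$ buckets below $\nu$ have $y_w\ge\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use induction on the height. Part i) holds because ${\cal P}_w$ partitions $[D]$. Part ii) holds because a new number lies in the same interval $J$ as the old one.

For iii), suppose that $B_w(\nu,(\lambda,I))$ has priority at least $\mu$, where $I\subseteq J\in{\cal P}_{w-1}$. Then $B_w(\nu',\lambda)$ has priority at least $\mu$ for every child $\nu'$ whose number lies in $J$ and is at most $\min I$. By the way $J$ was cut, there are at least $|I|$ such children. By induction, each has at least $|\lambda|$ buckets with $y_w\ge\mu$ below it.
\qed
\end{proof}

Define the \emph{deadline} of a $w$-label by
\[
\Lambda_w(\lambda)=\max_{1\le v\le w}\left(t_v+\lg|\lambda^{(v-1)}|\right).
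\]
If $I\in{\cal P}_w$ and $I\subseteq J\in{\cal P}_{w-1}$, then
\begin{equation}\label{Step}
\Lambda_w(\lambda)+\lg|J|\le\Lambda_w((\lambda,I))\le\Lambda_w(\lambda)+\lg D .
\end{equation}
Let $T=\lg n+t_0+8\lg X=\lg n+O(\ve\log n)$. A bundle at the root is \emph{punctual} if the deadline of its label is at most $T$.

\begin{lemma}\label{Punctual}
Every root bundle of priority at least $\mu$ is punctual.
\end{lemma}
\begin{proof}
Let the bundle have the $w$-label $\lambda$, and take one of its buckets with $y_w\ge\mu$. For $1\le v\le w$, this bucket has $y_v\ge\mu$ and lies in the root bundle of wave $v$ labelled $\lambda^{(v)}$. Lemmas~\ref{Decay} and~\ref{Bundles} give $|\lambda^{(v)}|\le N(2/X)^{v-1}$. This also holds for $v=0$. By (\ref{Times}),
\begin{align*}
t_v+\lg|\lambda^{(v-1)}|
&\le t_0+v\lg M+\lg N-(v-2)\lg X+O(q)\\
&\le t_0+\lg n+2\lg X+5q\lg K+O(q)\le T,
\end{align*}
since $q\lg K=\lg X$.
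\qed
\end{proof}

The numbers must be computed as fast as the deadlines advance. Sorting $|J|$ priorities may therefore take only $\lg|J|+O(1)$ steps. We achieve this by pipelining the keys from the most significant end, as in bit-serial comparators \cite{Batcher}.

\begin{lemma}\label{Numbers}
Using $N\log^{O(1)}n$ workers, the following can be achieved for all $w\le q$, all $j\le r$ and all positions $p$. Let $\nu=(p_j,\dots,p_r)$, and let $\lambda$ be the $w$-label whose intervals contain $p_1,\dots,p_{j-1}$. Then a worker of $p$ knows $\sigma_w(\nu,\lambda)$ by time $\Lambda_w(\lambda)+o(\log n)$.
\end{lemma}
\begin{proof}
Cut each priority into $O(D)$ \emph{chunks} of $\lfloor(\lg n)/(2D)\rfloor$ bits, numbered from the most significant end. Each position has a worker for every wave, height and chunk, and each such worker has an assistant. Put
\[
S=\Lambda_w(\lambda)+4j+c_1Dw,
\]
where $c_1$ is a large constant. We maintain two conditions.
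\begin{enumerate}[a)]
\item At time $S+i$, the $i$th worker of $p$ for wave $w$ and height $j-1$ holds chunk $i$ of the priority of $B_w(\nu,\lambda)$.
\item At time $S$, its assistant knows $\sigma=\sigma_{w-1}(\nu,\lambda^{(w-1)})$.
\end{enumerate}
Condition a) holds for $j=1$, since then $\Lambda_w(\lambda)=t_w$. Condition b) is trivial for $w=1$.

Let $\sigma\in I\subseteq J$ with $I\in{\cal P}_w$ and $J\in{\cal P}_{w-1}$. Let $p'$ be $p$ with coordinate $j$ replaced by $\sigma$. From time $S+i$, chunk $i$ is processed as follows.
\begin{enumerate}
\item The worker obtains $\sigma$ from its assistant.
\item It sends the chunk, tagged with $p_j$, to the $i$th worker of $p'$ for height $j$.
\item The $|J|$ receiving workers whose positions differ from $p'$ only in coordinate $j$, and have that coordinate in $J$, exchange all their chunks in $\lg|J|$ steps.
\item Each obtains, from worker $i-1$ of its position, the weak order of the $|J|$ priorities by their earlier chunks. It refines this order by chunk $i$.
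\item It passes the refined order, of $O(D\log D)$ bits, to worker $i+1$.
\end{enumerate}
Positions that differ only in coordinate $j$ have the same $S$, and $p\mapsto p'$ permutes them. So no messages collide. The lag of one step between consecutive chunks makes Step 5 of one chunk coincide with Step 4 of the next.

The refined order determines chunk $i$ of the priority that gets the number $\min I$. This is the priority of the parent's bundle labelled $(\lambda,I)$, and the worker of $p'$ keeps that chunk. The five steps take time $\lg|J|+4$, so (\ref{Step}) gives a) for $j+1$.

The last worker of $p'$ knows $\sigma_w(\nu,\lambda)$ and returns it to $p$. There it is copied to the assistants of wave $w+1$ by time $S+O(D)$. Every $(w+1)$-label refining $\lambda$ has deadline at least $\Lambda_w(\lambda)$, so b) holds for $w+1$ if $c_1$ is large enough. Finally, $4r+O(Dq)=o(\log n)$.
\qed
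\end{proof}

\section{Merging $A$ Tries in $\lg A+O(\log W)$ Steps}\label{Merging}

A \emph{table} of depth $h\le H$ has a \emph{shape} $(d_1,\dots,d_h)$, where each $d_i\le W$ is a power of $U$. It consists of
\begin{itemize}
\item a nonempty prefix-closed set $P$ of strings over $[W]$ of length at most $h$;
\item an \emph{index} in $[d_{|u|}]$ for each nonempty $u\in P$, with distinct indices for siblings;
\item a positive \emph{weight} for each $u\in P$ of length $h$.
\end{itemize}
It represents the multiset of its strings of length $h$, with the weights as multiplicities. The \emph{address} of $u$ is the sequence of indices of its nonempty prefixes.

The table is stored in \emph{cells} $a\in[d_1]\times\dots\times[d_h]$. Their number is the \emph{volume}. Cell $a$ holds the longest string of $P$ whose address is a prefix of $a$, and its weight if it has one. Every table is kept in $K$ copies, with one worker for each copy of each cell.

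In tables of equal shape, a common prefix occupies equally many cells. One such table can therefore search another without collisions. To keep the volume small, we divide a union into parts of nearly uniform branching. Decompositions of this kind are known in combinatorics \cite{ANSTV}. Here the division must be computed with a single round of summation.

\begin{lemma}\label{Merge}
Let $A\le K$ be a power of 2. Given $A$ tables of one shape, of volume $V$ each and total weight below $n/2$, we can build $O_\ve(1)$ tables that together represent the sum of their multisets. This takes $\lg A+O(\log W)$ steps and $O_\ve(AKWV)$ workers. Each new table has volume at most $AWV$. The list of new shapes depends only on $A$ and the old shape.
\end{lemma}
\begin{proof}
Let the tables have string sets $P_t$, $t\in[A]$. For $u\in\bigcup_tP_t$, let $m(u)$ be the number of sets containing $u$. Let $\hat m(u)$ be $m(u)$ rounded down to a power of $U$. A \emph{type} is a nonincreasing sequence $\tau=(\tau_0,\dots,\tau_h)$ of powers of $U$, where $\tau_0$ is $A$ rounded down in the same way. There are at most $(1+\log_UK)^H=O_\ve(1)$ types.

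The new table of type $\tau$ contains the strings $u$ with $\hat m(u_1\cdots u_i)=\tau_i$ for all $i\le|u|$. Each string of length $h$ belongs to exactly one new table, where it gets the sum of its old weights. The new index of a string is the number of its smaller siblings in the same new table. The new shape is
\[
d'_i=\min(W,\;Ud_i\tau_{i-1}/\tau_i).
\]
The indices fit in this shape. Indeed, a string of length $i-1$ in this table occurs in fewer than $U\tau_{i-1}$ old tables, and has at most $d_i$ children in each. Each of its new children occurs in at least $\tau_i$ old tables. With $V_i=d_{i+1}\cdots d_h$, telescoping gives
\begin{equation}\label{Volume}
d'_{i+1}\cdots d'_h\le W\tau_iV_i .
\end{equation}
The case $i=0$ is the bound on the volume.

The computation has four parts. Different values of $i$ and $\tau$ use different workers.

\emph{Directories.} For each $i\le h$, each cell $a$ gets a directory of $W$ workers. If $v$ has address $(a_1,\dots,a_{i-1})$, entry $x$ holds the index of $vx$, or is blank if there is no such string. To fill the directories, a cell $a$ holding $u$ with $|u|\ge i$ considers the $d_i$ cells that agree with $a$ outside coordinate $i$. It broadcasts $a_i$ to entry $u_i$ of their $i$th directories. Different senders to one directory have different digits $u_i$, so there are no collisions. This takes $O(\log W)$ steps.

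\emph{Searching.} Copy $\ell$ of table $t$ searches copy $\ell$ of table $t'=t\oplus(\ell\bmod A)$, where $\oplus$ is bitwise addition modulo 2. Each copy is searched by exactly one table. A cell $a$ holding $u$ finds the indices $a'_1,a'_2,\dots$ of the prefixes of $u$ in table $t'$, stopping when a prefix is absent. To find $a'_i$, it reads entry $u_i$ of the $i$th directory of the cell
\[
(a'_1,\dots,a'_{i-1},a_i,\dots,a_h).
\]
Two searchers that visit this directory have the same prefix of length $i-1$, hence the same $a_1,\dots,a_{i-1}$. They also agree in $a_i,\dots,a_h$, so they are the same cell. For the same reason, a searcher that finds a string of length $h$ can read its weight without collision. The search takes $O_\ve(1)$ steps. The cell then copies all the directories that it visited, in parallel, in $O(\log W)$ steps.

\emph{Summing.} The cell now has the following numbers, each at a separate worker:
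\begin{itemize}
\item for $i\le|u|$ and $x\in[W]$, the indicator of $u_1\cdots u_{i-1}x\in P_{t'}$;
\item for $i\le|u|$, the indicator that $u_1\cdots u_i\in P_{t'}$ and $t'<t$;
\item the weight of $u$ in table $t'$, or 0 if it has none.
\end{itemize}
Each group of $A$ consecutive copies of the cell sums these numbers in $\lg A$ steps, by fact i). Within a group, $t'$ ranges over all of $[A]$. For every prefix $v$ of $u$, each copy thus learns $m$ for $v$ and its siblings, and the number of tables before $t$ that contain $v$. It also learns the new weight of $u$. Counting siblings gives the new address of $v$ in $O(\log W)$ more steps.

\emph{Writing.} Let $v$ have length $i\ge1$. In each copy, exactly $m(v)V_i$ old cells hold a string that begins with $v$. Each computes a distinct serial number $s\in[m(v)V_i]$ from $(a_{i+1},\dots,a_h)$ and the number of earlier tables containing $v$. By (\ref{Volume}), a new table containing $v$ has at most $Wm(v)V_i$ cells whose address begins with that of $v$. The old cell numbered $s$ broadcasts $v$, with its weight if any, to those numbered $sW,\dots,sW+W-1$ that exist. A new cell receives at most one string of each length, in $h$ separate time slots, and keeps the longest. If it receives none, it holds the empty string. This takes $O(\log W)$ steps and produces all $K$ copies.
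\qed
\end{proof}

\section{Selection in $(1+o(1))\lg n$ Time with $O(n)$ Messages}\label{Selection}

We now prove Theorem~\ref{Main}. Steps 2--4 of the algorithm overlap in time.

\medskip
\noindent\textbf{Algorithm 1 for Finding the $k$th Smallest Key:}
\begin{enumerate}
\item Split the keys at rank $k$ by Lemma~\ref{Split}.
\item Run the $q$ rounds of Section~\ref{Releasing} on both sides.
\item For each side and partition, compute the numbers $\sigma_w$ by Lemma~\ref{Numbers}.
\item For each side, partition, wave $w$ and depth $h\le H$, merge the $h$-digit prefixes of the keys in batch $w$ along the bundles of wave $w$.
\item Let $C$ be the set of keys thus gathered by the punctual bundles. Combine their tables, and return the key of rank $|C\cap L|$ in $C$.
\end{enumerate}

\begin{lemma}
Algorithm 1 returns $\mu$.
\end{lemma}
\begin{proof}
Every key enters at most one batch, so none is counted twice. By Lemma~\ref{Decay}, a wanted key of $L$ lies in batch $w$ of some bucket. That bucket has $y_w\ge\mu$, so its root bundle in wave $w$ is punctual by Lemma~\ref{Punctual}. The side $R$ is symmetric. Hence $\mu\in C$, all keys of $L\setminus C$ are below $\mu$, and all keys of $R\setminus C$ are above $\mu$. The rank of $\mu$ in $C$ is $k-|L\setminus C|=|C\cap L|$.
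\qed
\end{proof}

\noindent\textbf{Implementation of Step 4.}
Regard each slot as a table of shape $(1,\dots,1)$, and make $K$ copies of it. We merge equal-length lists of tables by applying Lemma~\ref{Merge} to corresponding entries in parallel. After $q+2$ merges with $A=K$, each batch $w$ is represented by one list. This is done by time $t_w+O(\ve\log n)$.

Write $K=D^g$, so that $g$ divides $r$. For suitable constants $c_2$ and $c_3$, we maintain the following for $j=0,g,2g,\dots,r$. By time
\begin{equation}\label{Ready}
\Lambda_w(\lambda)+c_2\ve\lg n+c_3(j/g)\lg W,
\end{equation}
each bundle $B_w(\nu,\lambda)$ of height $j$ has a list of tables representing its batches $w$, with shapes that depend only on $\lambda$. A key takes part in $E-5$ merges in all. So each list has $O_\ve(1)$ tables, of volume at most $|\lambda|K^2XW^{E}$.

A bundle labelled $(\lambda,I_{j+1},\dots,I_{j+g})$ is the union of $A=|I_{j+1}|\cdots|I_{j+g}|\le K$ bundles labelled $\lambda$. These have identical lists of shapes. Each must learn which union it joins, and its own number in $[A]$.

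For this purpose, each of the $|\lambda|$ positions in $I_1\times\dots\times I_j\times\{\nu\}$ sends out a token. For $i=j+1,\dots,j+g$ in turn, the token replaces coordinate $i$ of its current position by the number that Lemma~\ref{Numbers} provides there for that coordinate. Each hop permutes the positions, so tokens do not collide. By the definition of the bundles, the final coordinates $j+1,\dots,j+g$ are the same for all tokens of $B_w(\nu,\lambda)$. They determine $I_{j+1},\dots,I_{j+g}$, and they distinguish the $A$ bundles of the union.

By (\ref{Step}) and Lemma~\ref{Numbers}, the tokens can report back by time $\Lambda_w(\lambda)+\lg K+o(\log n)$. Each position then broadcasts the result to assistants of an equal share of the bundle's cells, counting all copies. A share has $n^{O(\ve)}$ cells, so this ends by time $\Lambda_w(\lambda)+c_2\ve\lg n$. None of this waits for the tables, so the delay does not accumulate over $j$.

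At time (\ref{Ready}), every cell moves to its place in the next merge, which takes $\lg A+O(\log W)$ steps. By (\ref{Step}), the deadline grows by at least $\lg A$. This proves (\ref{Ready}) for $j+g$. Since $(r/g)\lg W\le E\lg W=O(\ve^2\log n)$, all punctual bundles are finished by time $T+O(\ve\log n)$. The other root bundles are abandoned.

\medskip
\noindent\textbf{Implementation of Step 5.}
Punctuality depends only on the label, so the locations of the tables we need are known in advance. Since $|{\cal P}_w|\le(1+\lg D)^w$, a wave has at most $(1+\lg D)^{qr}=n^{o(1)}$ root labels. For each side and depth, group the tables of the punctual bundles by shape. There are $O_\ve(1)$ shapes. Pad each group with empty tables to a power of 2 and apply Lemma~\ref{Merge}. After $O(\log W)$ steps, the $h$-digit prefixes of $C$ are represented by at most $Q=O_\ve(1)$ tables for each $h$.

Build the directories of these tables. In a table of depth $h$, for each string of length $h-1$, place the weights of its children in an array indexed by $[W]$. Build a $D$-ary tree over this array, in which a worker at each inner node stores the $D$ totals of its subtrees. The totals are computed by a binary tree and then loaded in parallel. All this takes $O(\log W+D)$ steps.

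The designated processor now determines $\mu$ digit by digit in base $D$. For any prefix $\pi$ in base $D$, at most $Q$ of these workers together know how the keys of $C$ extending $\pi$ are distributed over the next digit. The directories locate them in $O_\ve(1)$ steps. For the empty prefix, they also supply $|C|$ and $|C\cap L|$.

The processor maintains a prefix $\pi$ of $\mu$ and an interval $[\alpha,\beta)$ containing the next digit. It knows the number $\omega$ of keys of $C$ in this range, and the rank $\rho$ of $\mu$ among them. For $\alpha\le x\le\beta$, let $F(x)$ count those keys whose next digit is below $x$, and let $F_t(x)$ be the contribution of table $t$. The next digit of $\mu$ is the largest $x$ with $F(x)<\rho$.

In one iteration, each of the workers sends all its values $\lfloor DF_t(x)/\omega\rfloor$ in one message of $O(D\log D)$ bits. This gives a nondecreasing function $\tilde F$ with $\tilde F\le F<\tilde F+Q\omega/D$. It decides whether $F(x)<\rho$ unless
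\[
\rho-Q\omega/D<\tilde F(x)<\rho .
\]
The undecided $x$, if any, form an interval $[\alpha',\beta']$ with $F(\beta')-F(\alpha')<2Q\omega/D$. The processor asks for these two values exactly. If $F(\alpha')<\rho\le F(\beta')$, it continues with the range $[\alpha',\beta')$. Otherwise, or if nothing is undecided, monotonicity determines the next digit $x$. It then asks for $F(x)$ and $F(x+1)$, and continues with the prefix $\pi x$ and the range $[0,D)$. In both cases it can update $\omega$ and $\rho$.

An iteration takes $O_\ve(1)$ steps. It either extends $\pi$ or divides $\omega$ by at least $D/(2Q)$, and $\omega$ never increases. So the search takes $O_\ve(\log n/\log D)=o(\log n)$ steps.

\medskip
\noindent\textbf{Total cost.}
The time is $T+O(\ve\log n)=\lg n+O(\ve\log n)$. The numbers of workers are as follows.
\begin{itemize}
\item Step 2 uses $O_\ve(NM)=O_\ve(n/K)$.
\item Step 3 uses $N\log^{O(1)}n$.
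\item Steps 4 and 5 use $n^{o(1)}\cdot NK^2X\cdot KW^E\le n^{1+o(1)}/K^2$, since $NK^2X<n/K^4$ and $W^E\le Kn^{o(1)}$.
\end{itemize}
The total is $O_\ve(n/K)$. So there are enough workers, and in $O(\log n)$ steps they send $o(n)$ messages. The split, the block maxima and the shipping of keys take $O(n)$ messages.

The constants in the final time and message bounds do not depend on $\ve$. Letting $\ve$ tend to 0 slowly enough with $n$ proves Theorem~\ref{Main}.

\section{The Time Lower Bound $\lg n$ on a Synchronous Network}\label{Lower}

A function is \emph{critical everywhere} if, on some input, each single item can be changed so as to change its value. Theorem 3 of \cite{BF} states the lower bound $\lg n$ for all such functions. Its proof follows the messages of one execution, and so presumes that silence tells a processor nothing. On a synchronous network the statement fails, by the effect that Cook, Dwork and Reischuk \cite{CDR} found for PRAMs.

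For example, let $f(x_1,\dots,x_5)=1$ if the bits $x_1,x_2,x_3$ are not all equal, or $x_4=1$, or $x_5=1$. The all-zero input shows that $f$ is critical everywhere. In the first step, processor 5 sends its bit to processor 4, and each of the processors 1, 2, 3 receives the bit of its cyclic successor. In the second step, each of these three signals processor 4 if its own bit is 1 and its successor's is 0. Exactly one does so if the three bits are not all equal, and none otherwise. So $f$ is computed in $2<\lg5$ steps.

For selection the bound survives. We prove Theorem~\ref{LB} by the method of \cite{DKR94}.

\begin{proof}
Restrict the items to $\{0,1\}$. The \emph{history} of a processor consists of its item and what it received, possibly nothing, in each step. We claim that the indicator of any history after $t$ steps is a real polynomial of degree at most $2^t$ in the items.

This is clear for $t=0$. The event that processor $i$ sends a given message to processor $j$ in step $t+1$ is a disjoint union of histories of $i$. So its indicator has degree at most $2^t$. For fixed $j$ these events are disjoint. The indicator that $j$ receives nothing is 1 minus their sum, and also has degree at most $2^t$. The indicator of a history after $t+1$ steps is thus a product of two polynomials of degree at most $2^t$, which proves the claim.

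Hence the output after $t$ steps has degree at most $2^t$. The $k$th smallest item is 1 exactly when fewer than $k$ items are 0. In the multilinear polynomial of this function, the coefficient of $x_1\cdots x_n$ is
\[
\sum_{i=0}^{k-1}(-1)^i\binom ni=(-1)^{k-1}\binom{n-1}{k-1}\ne0 .
\]
Therefore $2^t\ge n$.
\qed
\end{proof}

\section{Concluding Remarks and Open Questions}\label{End}

For items of $O(\log n)$ bits, the bound $\lg n$ is tight to first order in the worst case, and $O(n)$ messages suffice to attain it. The result is asymptotic. Our $o(1)$ term decreases very slowly, and the true second-order term remains open.

Sections~\ref{Splitting}--\ref{Bundling} do not depend essentially on the length of the items, but the tries and the final search do. We do not know whether the worst-case constant is 1 for arbitrarily long items, or for algorithms that can only compare and forward whole items.

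\section*{Appendix: Existence of the Four Partitions}

We prove Lemma~\ref{Partitions} by the usual counting argument for expanders. Choose the four partitions uniformly and independently. Fix a set of $u\le N/(400M)$ blocks, and reveal their buckets in one partition one at a time. Each block falls into a bucket already met with conditional probability at most $uM/(NM-u)\le2u/N$. If the set meets fewer than $u/2$ buckets, this happens more than $u/2$ times. The probability of that is at most $2^u(2u/N)^{u/2}=(8u/N)^{u/2}$. So the probability that some set fails in all four partitions is at most
\[
\sum_{1\le u\le N/(400M)}\left(\frac{eNM}{u}\right)^u\left(\frac{8u}{N}\right)^{2u}
\le\sum_{u\ge1}\left(\frac{64e}{400}\right)^u<1 .
\]

\end{document}
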